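# Sharp Coherence Thresholds for Random Feature Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Frei, Chatterji and Bartlett proved that gradient descent from a small random initialization trains a two-layer ReLU network to classify four XOR clusters with orthogonal means. They asked whether their analysis extends to more clusters. We determine how far it extends for $K$ antipodal pairs of clusters, in terms of the coherence $\rho$, the largest absolute inner product between the unit-norm means of different pairs. If $\rho\lesssim 1/K$, their conclusion holds at their stopping time. If $\rho\lesssim K^{-2/3}(\log K)^{-1/3}$, it still holds when training stops after exactly two steps. Both thresholds are optimal up to constant factors. Above the first, the network can be correct after two steps and have constant test error forever afterwards. Above the second, the second iterate can fail as well. At coherence $K^{-2/3+c}$, for any $c>0$, the failure persists at widths $\exp(K^{\Omega(1)})$.

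## 1 Introduction

Guarantees for feature learning often assume that the relevant directions in the data are orthogonal or nearly so. A basic example is the theorem of Frei, Chatterji and Bartlett [FCB23] on clusters centered at $\pm\mu_1$ and $\pm\mu_2$, with $\mu_1\perp\mu_2$. The first gradient step amplifies the weak correlations between random neurons and the cluster means, and later steps suppress the correlations with the wrong class. Their paper closes by asking about more cluster centers.

With $K$ pairs $\pm\mu_1,\dots,\pm\mu_K$, the update that one pair makes to a neuron also affects its response to all the others. The usual remedy is to assume coherence $O(1/K)$, so that these effects are small even when they all have the same sign. It is not clear in advance whether this assumption reflects the algorithm or only the proof.

In this work, we show that the answer depends on the stopping time. For every stopping time from three onwards, coherence $O(1/K)$ is necessary in the worst case. The second iterate tolerates much more, because the randomness of the initialization makes the interference cancel. Its threshold is $K^{-2/3}(\log K)^{-1/3}$.

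Our lower bounds use data that a four-neuron network classifies perfectly, and they need no label noise. Their main mechanism is the same cancellation that makes the second iterate accurate. After two steps, a neuron has almost no response to the clusters of the wrong class. A tiny component shared by those clusters then decides all of their activations at once, and the third step throws the neuron into a region that it never leaves.

### 1.1 Related work

The closest work is [FCB23], from which we take the model, the algorithm and the idea of tracking each neuron's activation pattern. XOR problems with two signal directions have since been studied in the overfitting regime [XWFVH24, MZC24], on the hypercube [Gla24], and with Gaussian inputs [BI26]. Xu et al. [XWFVH24] showed that the first iterate can have near-random test error. Li et al. [LPLL25] treat many clusters with orthogonal centers, which are linearly separable.

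A second line of work studies nearly orthogonal training inputs. The analyses of [FVBSH23, KCG23] assume coherence $O(1/n)$ for $n$ inputs. Gradient flow for regression was analyzed for orthogonal inputs in [BPF22] and for weakly correlated inputs in [DBP25]. These are sufficient conditions, and they exclude antipodal inputs. We are not aware of earlier matching upper and lower bounds on the coherence.

Training can also fail on simple data [HS22, BF25]. In particular, Boursier and Flammarion [BF25] give a regression problem with three points in the plane on which gradient flow from a small initialization ends at a linear predictor, at every width. Our networks also become linear on parts of the data. Here this happens on nearly orthogonal data, and it is caused by a discrete step.

## 2 Preliminaries

A *configuration* consists of $K\ge2$ unit vectors $\mu_l\in\mathbb R^d$ with labels $\lambda_l\in\{\pm1\}$. Its *coherence* is $\rho=\max_{l\ne l'}|\langle\mu_l,\mu_{l'}\rangle|$. An example $(x,y)$ is generated as follows.

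1. Choose one of the $2K$ centers $\pm\mu_l$ uniformly. The clean label is $\lambda_l$.
2. Add an independent log-concave vector $z$ with mean zero and covariance $\sigma^2I_d$ to obtain $x$. We allow $\sigma=0$.
3. Flip the label with an arbitrary probability $\eta(x)$. The noise rate is $\eta=\mathbb E\,\eta(x)$.

The setting of [FCB23] is $K=2$, $\rho=0$, $\lambda_1=-\lambda_2$.

The network is
$$f(x;W)=\frac1{\sqrt m}\sum_{j=1}^m s_j\,\phi(\langle w_j,x\rangle),\qquad \phi(q)=\max\{q,0\},$$
where $m$ is even and half of the fixed signs $s_j$ are positive. The entries of $W^0$ are independent $\mathsf N(0,\omega^2)$. We run gradient descent with step size $\alpha$ on the average logistic loss of $n$ independent examples, using any $\phi'(0)\in[0,1]$. Superscripts denote time, and $\mathrm{err}(t)=\mathbb P\big(y\ne\operatorname{sgn}f(x;W^t)\big)$.

Let $C$ be a sufficiently large absolute constant. For $\delta\in(0,1/2)$, put $\varepsilon=(\alpha\delta/K)^{10}$. We assume:

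- **(A1)** $\sigma\big(\sqrt d+\log(n/\delta)\big)\le\varepsilon^3$;
- **(A2)** $n\ge\varepsilon^{-3}$;
- **(A3)** $\eta\le\varepsilon^2$;
- **(A4)** $m\ge C\log(K/\delta)$;
- **(A5)** $0<\omega\sqrt{md}\le\varepsilon^3$;
- **(A6)** $0<\alpha\le1/C$.

For fixed $K$, $\alpha$ and $\delta$, these have the same form as the assumptions of [FCB23]. We have not optimized the powers of $\varepsilon$.

## 3 Main results

We say that iterate $t$ *succeeds* if it classifies every clean training example correctly, misclassifies every flipped one, and has $\mathrm{err}(t)\le\eta+1/n$.

**Theorem 3.1.** *Assume (A1)–(A6). For every configuration, the following holds with probability at least $1-4\delta$.*

1. *If $\rho\le 1/(100K)$, every iterate $2\le t\le1/\alpha$ succeeds.*
2. *If $\rho\le 1/\big(CK^{2/3}\log^{1/3}(K/\delta)\big)$, iterate $t=2$ succeeds.*

Part 1 includes the stopping time $1+1/(4\alpha)$ of [FCB23]. Our main result shows that neither coherence bound can be improved.

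**Theorem 3.2.** *Let $\delta=1/100$ and $\alpha\le1/C$. Let $K\equiv4\pmod 8$ be sufficiently large, and let $K\le M\le\exp(K^{1/10})$. For each row below there is a configuration in $\mathbb R^{K-3}$ with balanced labels and the following property. Suppose that the width is in the stated range and that (A1)–(A6) hold, with the upper bounds in (A1) and (A5) divided by $m$. Then the conclusion holds with probability at least $0.9$.*

| | Coherence at most | Width | Conclusion |
|---|---|---|---|
| (a) | $C/K$ | $m\le M$ | $\mathrm{err}(t)\ge0.24$ for all $t\ge3$ |
| (b) | $CK^{-2/3}(\log K)^{-1/3}$ | $K^{1/10}\le m\le K^{1/2}$ | $\mathrm{err}(2)\ge0.24$, and $\mathrm{err}(t)\ge0.49$ for all $t\ge3$ |
| (c) | $CK^{-2/3}(\log M)^{1/3}$ | $C\log M\le m\le M$ | the same as (b) |

Both theorems apply to the configuration in row (a). On it, the second iterate is nearly optimal and no later iterate is. Row (b) matches the second threshold, including its logarithm. Row (c) shows that width helps very little, since any fixed polynomial width changes the threshold by at most a factor $O(\log^{2/3}K)$.

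These problems are easy for other methods. The rule $\operatorname{sgn}\sum_l\lambda_l\langle\mu_l,x\rangle^2$ classifies every center whenever $K\rho^2<1$. Moreover, all three configurations are labeled by a four-neuron network of the XOR form $|\langle q_+,x\rangle|-|\langle q_-,x\rangle|$, with $q_+\perp q_-$.

## 4 Proofs

This section gives the construction and the main lemmas. Appendix A contains their proofs and those of both theorems.

We rescale the weights and the output, writing
$$v_j=\frac{4K\sqrt m}{\alpha}w_j,\qquad F_t(x)=\frac1m\sum_js_j\phi(\langle v_j^t,x\rangle)=\frac{4K}\alpha f(x;W^t),\qquad T_t(x)=\tanh\frac{\alpha F_t(x)}{8K}.$$
The initial signs of neuron $j$ are $\xi_{jl}=\operatorname{sgn}\langle w_j^0,\mu_l\rangle$. We drop $j$ when discussing a single neuron.

### 4.1 Properties of the Sample and the Initialization

Let $R=c_1\sigma(\sqrt d+\log(n/\delta))\le\varepsilon^2$, for a suitable absolute constant $c_1$. A run is *good* if:

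- every training point is within $R$ of its center;
- at most $\varepsilon n$ labels are flipped;
- the cluster frequencies are within $\varepsilon$ of uniform in $\ell_1$;
- $\|W^0\|_F\le\varepsilon$.

A neuron is *regular* if $\sqrt m\|w^0\|\le\varepsilon$ and, for all but $\varepsilon n$ training points, its initial activation on the point equals that on the point's center.

**Lemma 4.1.** *A run is good with probability at least $1-\delta$. A test point is within $R$ of its center with probability at least $1-1/n$. Given a sample whose points are within $R$ of their centers, each neuron is irregular with probability at most $\varepsilon$. Under the assumptions of Theorem 3.2, this bound is $\varepsilon/m$.*

On a good run, the dynamics can be written in terms of the centers.

**Lemma 4.2.** *On a good run, if $\|W^t\|_F\le2$, every neuron satisfies*
$$v^{t+1}=v^t+s\sum_l(\lambda_l\chi_l-\psi_l)\mu_l+\zeta,\qquad\|\zeta\|\le20K\varepsilon,\tag{1}$$
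*where $|\chi_l|\le1$ and $|\psi_l|\le|T_t(\mu_l)|+|T_t(-\mu_l)|$. If $|\langle v^t,\mu_l\rangle|>\varepsilon^2\|v^t\|$, then $\chi_l=\operatorname{sgn}\langle v^t,\mu_l\rangle$ and $\psi_l=\chi_lT_t(\chi_l\mu_l)$. Every step has length at most $5K$. For a regular neuron,*
$$v^1=s\sum_l\lambda_l\xi_l\mu_l+O(K\varepsilon/\alpha).\tag{2}$$

The signs $\xi_l$ are dependent. We control their sums with the Gaussian Brascamp–Lieb inequality, in the form given by Chen, Dafnis and Paouris [CDP15].

**Lemma 4.3.** *Let $(g_l)\sim\mathsf N(0,\Gamma)$, where $\Gamma$ has unit diagonal and $\Gamma\preceq pI$. If $h_l$ are measurable functions with $|h_l|\le c_l$, then*
$$\mathbb P\Big(\Big|\sum_l\big(h_l(g_l)-\mathbb Eh_l(g_l)\big)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2p\sum_lc_l^2}\Big).$$

### 4.2 Two Steps Amplify Every Cluster

Let $\Gamma$ be the Gram matrix of the $\mu_l$. By (2),
$$\langle v^1,\mu_l\rangle\approx s(\lambda_l\xi_l+X_l),\qquad X_l=\sum_{l'\ne l}\Gamma_{ll'}\lambda_{l'}\xi_{l'}.$$
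If all the $X_l$ are small, the second step gives $v^2\approx\sum_l(1+s\lambda_l)\xi_l\mu_l$. The components of the neuron's own class double, and the others cancel.

Lemma 4.3 bounds the variance proxy of $X_l$ by $(1+K\rho)K\rho^2$. For $\rho\ge1/K$ this is of order $K^2\rho^3$, which explains the exponent $2/3$.

### 4.3 The Hard Configurations

Write $K=4k$, with $k$ odd. Decompose $\mathbb R^{K-3}$ orthogonally into the span of a unit vector $e$ and four blocks of dimension $k-1$. In block $i$, take unit vectors $b_{i,1},\dots,b_{i,k}$ forming a regular simplex. They sum to zero and have pairwise inner products $-1/(k-1)$.

*Group* $i$ consists of the vectors
$$\mu_{i,r}=up_i\,e+\sqrt{1-u^2p_i^2}\;b_{i,r},\qquad r=1,\dots,k,$$
with label $\lambda_i$, where
$$(p_1,p_2,p_3,p_4)=(L+3,\;L,\;1,\;4+\tau),\qquad(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(+,-,+,-),\qquad\tau=\frac{10\alpha L^2}{K}.$$
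Groups 1 and 2 are *long*, and groups 3 and 4 are *short*. Note that $\sum_i\lambda_ip_i=-\tau$ is nearly zero.

Let $C_0$ be a large absolute constant, chosen before $C$. Put $\Lambda=\log M$, taking $M=K$ in row (b), and define the *gain* $g=\sqrt{2/\pi}\,ku^3L^2$. The parameters are as follows.

| | $L$ | $u$ |
|---|---|---|
| (a) | $3$ | $C_0\le ku^2\le2C_0$ |
| (b) | $501$ | $\Lambda^{-1/2}\le g\le3\Lambda^{-1/2}$ |
| (c) | least odd integer $\ge500C_0\sqrt\Lambda$ | $C_0\le g\le3C_0$ |

Appendix A.3 chooses $u$ within its range so as to avoid ties.

The coherence is at most $u^2(L+3)^2+1/(k-1)$. Since $(uL)^3=\sqrt{\pi/2}\,gL/k$, this gives the three coherence bounds in Theorem 3.2. For the four-neuron network, choose signs $c_r$ with sum $1$ and set $q_\pm=\sum_{i:\lambda_i=\pm1}\sum_rc_rb_{i,r}$. Each $q_\pm$ has nonzero inner product with exactly the centers of its own class.

For a neuron $v$, put $V=\langle v,e\rangle/u$ and write
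$$\langle v,\mu_{i,r}\rangle=u^2p_iV+Y_{i,r},\qquad\sum_rY_{i,r}=0.$$
With $\kappa_i=(1-u^2p_i^2)k/(k-1)$, adding $\sum c_{i,r}\mu_{i,r}$ to $v$ has the effect
$$\Delta V=\sum_{i,r}p_ic_{i,r},\qquad\Delta Y_{i,r}=\kappa_i\Big(c_{i,r}-\frac1k\sum_{r'}c_{i,r'}\Big).\tag{3}$$

A group is *saturated* for $v$ if its $k$ preactivations $\langle v,\mu_{i,r}\rangle$ all have the same sign, which is then $\operatorname{sgn}V$. It is *split* if their signs are $(\xi_{i,r})_r$ or $(-\xi_{i,r})_r$.

### 4.4 A Sufficient Condition for Permanent Failure

When all four groups are saturated, the label terms in (1) leave $Y$ unchanged and move $V$ by only $k\tau$. The following condition makes this state permanent. For each side $\nu\in\{\pm1\}$, let $J_\nu=\{j:\operatorname{sgn}V_j^3=\nu\}$ and
$$B_\nu^t=\frac{u^2}m\sum_{j\in J_\nu}s_j\nu V_j^t,\qquad Z_{\nu,i,r}^t=\frac1m\sum_{j\in J_\nu}s_j\nu Y_{j,i,r}^t.$$
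Write $\operatorname{rms}(Z_\nu^t)$ for the root mean square over $(i,r)$.

**Condition 4.4 (Saturation).** *Every neuron has $0.9k\le|V^3|\le(L+5)k$ and $\max_{i,r}|Y_{i,r}^3|\le7$. For both sides, $0.49m\le|J_\nu|\le0.51m$ and $|B_\nu^3|\le u^2k/100$.*

**Lemma 4.5.** *On a good run satisfying Condition 4.4, for all $t\ge3$ and both sides,*
$$F_t(\nu\mu_{i,r})=p_iB_\nu^t+Z_{\nu,i,r}^t,$$
*where*
$$B_\nu^t\le\max\{B_\nu^3,-11\}+K^{-2/3},\qquad|Z_{\nu,i,r}^t|\le8,\qquad\operatorname{rms}(Z_\nu^t)\le\operatorname{rms}(Z_\nu^3)+1/K.$$

All the $p_i$ are positive. Thus, if $B_\nu^3$ is negative and dominates $Z_\nu^3$, the network predicts $-1$ on that side forever.

### 4.5 Gradient Descent Saturates Every Neuron

A neuron receives a large kick along $e$ whenever some groups are saturated and others are not. This happens at the second step if the interference from the first step saturates a long group. Otherwise, the second step cancels $Y$ on the groups of the wrong class. A parity argument shows that $V$ is then nonzero, so those groups saturate and the kick comes at the third step.

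**Lemma 4.6.** *Under the assumptions of Theorem 3.2, with probability at least $0.95$ the run is good, Condition 4.4 holds, and:*

- *in row (a), some side has $B_\nu^3\le-\beta$ and $\operatorname{rms}(Z_\nu^3)\le\beta/100$, where $\beta=\sqrt{C_0/m}+1/\sqrt k\le1$;*
- *in rows (b) and (c), both sides have $B_\nu^3\le-11$.*

In rows (b) and (c), the neurons kicked at the second step also spoil the second iterate.

**Lemma 4.7.** *In rows (b) and (c), with probability at least $0.95$ the following holds for each $\nu$. The values $F_2(\nu\mu_{i,r})$, over both long groups, all have the same sign and have magnitude at least $1$.*

## 5 Discussion

We have shown that random feature amplification extends to many clusters up to coherence $\Theta(1/K)$ at the stopping time of [FCB23], and up to $\Theta(K^{-2/3}\log^{-1/3}K)$ after two steps. Between these scales, one extra step can destroy generalization even with unlimited clean data.

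The lower bounds concern initializations that are small relative to the step size. The hard configuration depends on $\alpha$ through the tilt $\tau$, whose purpose is to fix the sign of a very small output. If we take $\tau=0$, the same proof keeps all neurons saturated for every $\alpha\le1/C$ on a single configuration. The four group averages $p_iB_\nu^t$ then share a sign, so no iterate $t\ge3$ classifies all centers correctly.

Two questions remain open. For polynomial widths above $\sqrt K$, our bounds differ by a factor $\log^{2/3}K$. Also, our centers satisfy three linear relations, and we do not know the threshold when the smallest eigenvalue of their Gram matrix is bounded away from zero.

## Appendix A. Omitted Proofs from Section 4

### A.1 Proofs of Lemmas 4.1–4.3

**Proof of Lemma 4.1.** Paouris' inequality [Pao06] gives $\mathbb P(\|z\|>c_1\sigma x)\le e^{-x}$ for $x\ge\sqrt d$. Hence $\mathbb P(\|z\|>R)\le\delta/(en)$.

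The expected $\ell_1$ error of the frequencies is at most $\sqrt{2K/n}$. By Markov's inequality, the last three requirements of a good run fail with probabilities at most $\varepsilon$, $\sqrt{2K\varepsilon}$ and $\varepsilon^4$. Together with $\delta/e$, these sum to at most $\delta$.

A Gaussian hyperplane separates a unit vector from a point within distance $R$ with probability at most $\arcsin(R)/\pi\le R/2$. By Markov's inequality, a neuron is irregular with probability at most $R/(2\varepsilon)+\omega^2md/\varepsilon^2$. This gives both stated bounds. ∎

**Proof of Lemma 4.2.** The exact update is
$$v^{t+1}-v^t=\frac{2Ks}n\sum_{i=1}^n\big(y_i-T_t(x_i)\big)\phi'(\langle v^t,x_i\rangle)\,x_i,$$
which has norm at most $5K$.

Outside $\phi'$, replace each $x_i$ by its center and each label by the clean label. Then replace the cluster frequencies by $1/(2K)$. Since $T_t$ is $1$-Lipschitz, the total error is at most $2K(3\varepsilon^2+4\varepsilon)$.

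Let $\bar\phi_l^\pm\in[0,1]$ be the average activation on the sample cluster at $\pm\mu_l$. We obtain (1) with
$$\chi_l=\bar\phi_l^+-\bar\phi_l^-,\qquad\psi_l=\bar\phi_l^+T_t(\mu_l)-\bar\phi_l^-T_t(-\mu_l).$$
If $|\langle v^t,\mu_l\rangle|>\varepsilon^2\|v^t\|$, all points in these two clusters have the activation of their centers.

Finally, for a regular neuron at $t=0$ we have $\sum_l|\chi_l-\xi_l|\le4K\varepsilon$, $|T_0(\pm\mu_l)|\le\varepsilon$ and $\|v^0\|\le4K\varepsilon/\alpha$. This proves (2). ∎

**Proof of Lemma 4.3.** Theorem 1(i) of [CDP15] states that, when $\Gamma\preceq pI$,
$$\mathbb E\prod_lf_l(g_l)\le\prod_l\big(\mathbb Ef_l(g_l)^p\big)^{1/p}$$
for nonnegative measurable $f_l$. Take $f_l=\exp(\theta(h_l-\mathbb Eh_l))$. Hoeffding's lemma bounds the right side by $\exp(p\theta^2\sum_lc_l^2/2)$. Now apply Chernoff's bound. ∎

### A.2 Proof of Theorem 3.1

Let $X_l'=\sum_{l'\ne l}\Gamma_{ll'}\xi_{l'}$. Call a neuron *useful* if it is regular and $|X_l|,|X_l'|\le1/100$ for every $l$.

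These inequalities always hold when $\rho\le1/(100K)$. Otherwise $\Gamma\preceq101K\rho I$, and by Lemma 4.3 each one fails with probability at most $2\exp(-c/(K^2\rho^3))$, for an absolute $c>0$. So, under either hypothesis, a neuron fails to be useful with probability at most $\delta/(1000K)$.

By Lemma 4.1, Markov's inequality and Hoeffding's inequality, the following hold with probability at least $1-4\delta$:

- the run is good;
- at most $m/(1000K)$ neurons are not useful;
- for each $l$ and each $\nu=\pm1$, at least $0.239m$ useful neurons have $s=\lambda_l$ and $\xi_l=\nu$.

Steps have length at most $5K$. Therefore, for $1\le t\le1/\alpha$, we have $\|W^t\|_F\le2$ and $F_t$ is $6Kt$-Lipschitz. The neurons that are not useful contribute at most $t/100$ to $F_t$ at any center.

**The second iterate.** For a useful neuron, (2) gives $|\langle v^1,\mu_l\rangle-s\lambda_l\xi_l|\le0.02$. Hence $|F_1|\le2$ and $|T_1|\le\alpha/(4K)$ at all centers. By (1),
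$$v^2=\sum_l(1+s\lambda_l)\xi_l\mu_l+O(\alpha).$$
It follows that $\langle v^2,\mu_l\rangle=(1+s\lambda_l)\xi_l+X_l'+sX_l+O(\alpha)$ is within $0.03$ of $(1+s\lambda_l)\xi_l$. Thus
$$\lambda_lF_2(\pm\mu_l)\ge0.239\cdot1.97-0.5\cdot0.03-0.02>0.4.$$

**Later iterates.** Suppose $\rho\le1/(100K)$. We claim that for $1\le t\le1/\alpha$, every useful neuron satisfies
$$0.9t\le\xi_l\langle v^t,\mu_l\rangle\le1.1t\ \text{ if }s=\lambda_l,\qquad|\langle v^t,\mu_l\rangle|\le1.11\ \text{ if }s=-\lambda_l.$$
This holds at $t=1$. If it holds at time $t$, then $|F_t|\le0.6t$ and $|T_t|\le0.04$ at all centers. By (1), the next increment of $\langle v,\mu_l\rangle$ is within $0.1$ of $s\lambda_l\chi_l$.

This proves the first bound at time $t+1$. For the second, the preactivation either moves in the direction of zero by between $0.9$ and $1.1$, or starts within $\varepsilon^2\|v^t\|$ of zero and moves by at most $1.1$. The claim follows. For $t\ge3$ it gives
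$$\lambda_lF_t(\pm\mu_l)\ge0.239\cdot0.9t-0.555-0.01t\ge t/50.$$

In both parts the margin exceeds $6KtR$, so every point within $R$ of its center receives its clean label. Lemma 4.1 completes the proof. ∎

### A.3 An Auxiliary Lemma on the First Three Steps

From now on we assume the hypotheses of Theorem 3.2. The notation $o(\cdot)$ refers to $K\to\infty$ with $C_0$ fixed. Constants multiplying a power of $K$ in an error bound may depend on $C_0$, unless we call them absolute. An event is *likely* if it has probability at least $0.999$.

The choice of parameters gives
$$160g\sqrt\Lambda\le L=O(K^{1/20}),\qquad uL=O(K^{-19/60}),\qquad u^2Lk=O(K^{1/3}).$$
In rows (b) and (c), it also gives $u^2k\ge K^{1/4}$.

**Initial counts.** For a neuron, let $\gamma=\langle w^0,e\rangle/\omega$ and $A_i=\sum_r\xi_{i,r}$. Each $A_i$ is odd. Call the neuron *typical* if $|\gamma|\le3\sqrt\Lambda$ and $|A_i-\mathbb E[A_i\mid\gamma]|\le4\sqrt{k\Lambda}$ for all $i$. Applying Lemma 4.3 conditionally on $\gamma$, with $p=2$, shows that this fails with probability at most $10M^{-4}$.

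In the probability estimates below, we condition on all neurons being typical. Their initial weights remain independent and identically distributed. Their law remains invariant under negation and under permutations within a simplex.

With $\Phi$ the standard normal distribution function,
$$\mathbb E[A_i\mid\gamma]=k\Big(2\Phi\Big(\frac{up_i\gamma}{\sqrt{1-u^2p_i^2}}\Big)-1\Big)=\sqrt{2/\pi}\,kup_i\gamma+O\big(k(uL)^3\Lambda^{3/2}\big).$$
The remainder is $o(\sqrt k)$. Using also $u^2L^2\sqrt{k\Lambda}=O(K^{-1/12})=o(1/L)$, we find for a typical neuron that
$$u^2Lp_iA_i=\frac{g\gamma p_i^2}{L}+o(1/L),\qquad L|A_i|\le kK^{-1/5},\qquad\tau|A_4|=o(1).\tag{4}$$
Define
$$D=\sum_i\lambda_ip_iA_i,\qquad G=\sum_{i:\lambda_i=s}p_iA_i,\qquad S=u^2LD.$$
Since $\sum_i\lambda_ip_i^2=6L-6+O(\tau)$,
$$S=6g\gamma(1-1/L)+o(1/L).\tag{5}$$

**Choice of $u$.** By (2) and (3), up to an error $O(K\varepsilon/\alpha)$,
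$$s\langle v^1,\mu_{i,r}\rangle=u^2p_iD+\lambda_i\kappa_i(\xi_{i,r}-A_i/k).\tag{6}$$
Over all $i$, both values of $\xi_{i,r}$, and all integer counts of magnitude at most $k/2$, the right side gives at most $8k^4$ affine functions of $u^2$. Each has magnitude at least $1/2$ at $u^2=0$.

The permitted range of $u^2$ contains an interval $[x_0,2x_0]$. A function that comes within $K^{-5}$ of zero there has slope at least $1/(5x_0)$ in magnitude, so it does so on a set of length at most $10K^{-5}x_0$. These sets do not cover the interval, and we choose $u^2$ outside all of them.

Consequently, at $t=1$ each group is either saturated or split, and the counts determine which. Call a neuron *early* if some group is saturated at $t=1$, and *late* otherwise. Put
$$N=\sum_{i\text{ saturated}}\lambda_ip_i,\qquad Q=kN\operatorname{sgn}D+\sum_{i\text{ split}}p_iA_i.$$
These quantities do not depend on $s$. Finally, let $\gamma_0=1/(g(L+4))$.

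**Lemma A.1.** *With probability at least $0.98$, the run is good and every neuron is regular, is typical, and satisfies $\max|Y^2|\le5$, $\max|Y^3|\le7$ and*
$$|V^2-sD-Q|\le1/2.\tag{7}$$
*For fixed $s$, the sign of $V^3$ is an odd function of the counts. Moreover:*

1. *In row (a), every neuron is late, and*
$$V^3=3G-7k\operatorname{sgn}G+O(1),\qquad Y_{i,r}^3=3\kappa_i(\xi_{i,r}-A_i/k)\mathbf 1\{\lambda_i=s\}+O(1/K).$$
2. *In rows (b) and (c), a neuron is late if $|\gamma|\le1/(7g)$, and is early with $N=3$ if $|\gamma|\ge1/(5g)$. An early neuron has $|N|\in\{3,L,L+3\}$, with $N=3$ unless $\big||S|-1\big|\le4/L$. Up to an error $O(K^{-1/5})$, the value of $|V^3|/k$ is as follows.*

| | $s=+1$ | $s=-1$ |
|---|---|---|
| early | $\lvert N\rvert$ | $\lvert N\rvert$ |
| late, $\lvert\gamma\rvert\le\gamma_0/2$ | $L+4$ | $L+4$ |
| late, $\gamma_0/2<\lvert\gamma\rvert\le\gamma_0$ | in $[1,L+4]$ | $L+4$ |
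| late, $\gamma_0<\lvert\gamma\rvert\le2\gamma_0$ | $1$ | in $[4,L+4]$ |
| late, $\lvert\gamma\rvert>2\gamma_0$ | $1$ | $4$ |

**Proof.** With probability at least $0.985$, the run is good and all neurons are regular and typical. Every sign determined below has margin at least $K^{-6}$, so Lemma 4.2 identifies the corresponding $\chi$.

*The first step.* The right side of (6) is $(p_i/L)S+\lambda_i\xi_{i,r}+o(1/L)$. In row (a), $S=o(1)$, so all groups are split.

In rows (b) and (c), $|S|\le L/8$, so the short groups are split. Both long groups are split if $|S|<1-4/L$, and both are saturated if $|S|>1+4/L$. With (5), this proves the statements about early and late neurons.

*The second step.* We first bound the terms $\psi$. Up to the error in (2), the vectors $v_j^1$ are independent, symmetric and identically distributed, whatever their signs $s_j$. By (5) and (6), their preactivations have second moment $O(1+g^2)$. Half of the $s_j$ are positive, so at each center the leading term of $F_1$ has mean zero and standard deviation $O((1+g)/\sqrt m)$.

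By Markov's inequality, it is likely that
$$(L+3)\sum_l\big(|T_1(\mu_l)|+|T_1(-\mu_l)|\big)\le O\Big(\frac{\alpha L(1+g)}{\sqrt m}\Big)+o(1)\le\frac14.$$
In row (c), this uses $m\ge C\Lambda$. Also, $|F_1|\le L$ at every center.

A saturated group has $\chi=s\operatorname{sgn}D$, and a split group has $\chi=s\lambda_i\xi$. Now (1) and (3) give (7). For a late neuron they give
$$|V^2-2G|\le\frac12,\qquad\big|Y_{i,r}^2-(1+s\lambda_i)\kappa_i(\xi_{i,r}-A_i/k)\big|\le\frac LK.\tag{8}$$

*The third step.* In rows (b) and (c), $|F_2|=O(u^2L^2k)$ and $|T_2|=O(u^2L^2)$ at the centers. Thus the terms $\psi$ change $V$ by $o(kK^{-1/5})$. In row (a), $|F_2|\le3$, so they change $V$ by $O(1)$ and $Y$ by $O(1/K)$. In all rows, each of the three steps changes $Y$ by at most $2.1$, which gives the bounds on $Y$.

An early neuron has $|V^2|\ge2.9k$. Since $u^2k\ge K^{1/4}$, all its groups are saturated at $t=2$. The label terms then move $V$ by $k\tau=O(L^2)$. Hence $V^3=kN\operatorname{sgn}D+O(kK^{-1/5})$.

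Now consider a late neuron. Both $(L+3)A_1+A_3$ and $LA_2+4A_4$ are odd, because $L$ and all the $A_i$ are odd. By (4), $|G|\ge1-o(1)$. So $|V^2|\ge1$, and $V^2$ has the sign of $G$. Since $u^2\ge2L/K$, (8) shows that both groups with $\lambda_i=-s$ are saturated.

On a group with $\lambda_i=s$, half the preactivation is
$$\xi_{i,r}+u^2p_iG+o(1/L)=\xi_{i,r}+g\gamma\,\frac{p_i}{L^2}\sum_{i':\lambda_{i'}=s}p_{i'}^2+o(1/L).\tag{9}$$
Let $d_i=k-\operatorname{sgn}(G)\sum_r\chi_{i,r}$. Every $r$ with $\xi_{i,r}=\operatorname{sgn}G$ has $\chi_{i,r}=\operatorname{sgn}G$. Hence $0\le d_i\le k+|A_i|$, even if the other preactivations are close to zero. A saturated group has $d_i=0$, and a split group has $d_i=k-A_i\operatorname{sgn}G$. The label terms change $V$ by
$$-\operatorname{sgn}(G)\Big(sk\tau+\sum_{i:\lambda_i=s}p_id_i\Big).\tag{10}$$

In row (a), $g\gamma=o(1)$, so both groups with $\lambda_i=s$ are split. Then (3), (8) and (10) give part 1.

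In rows (b) and (c), a late neuron has $g|\gamma|\le0.17$ by (5). For the short group, the term containing $\gamma$ in (9) has magnitude at most $0.7$, so this group is split. For the long group, the coefficient of $g\gamma$ lies in $[L+9,L+10]$ if $s=+1$, and in $[L,L+1]$ if $s=-1$. Therefore:

- if $s=+1$, the long group is split for $|\gamma|\le\gamma_0/2$ and saturated for $|\gamma|>\gamma_0$;
- if $s=-1$, it is split for $|\gamma|\le\gamma_0$ and saturated for $|\gamma|>2\gamma_0$.

Substituting in (10), and using $|V^2|=O(kK^{-1/5})$, gives the table. Every late neuron has $\operatorname{sgn}V^3=-\operatorname{sgn}G$. Like the sign for early neurons, this is odd in the counts. ∎

### A.4 Proof of Lemma 4.5

We show by induction that all groups stay saturated for every neuron, with unchanged signs, and that $\|v_j^t\|\le K$. The norm bound ensures $\|W^t\|_F\le2$. Since $u^2k\ge C_0$ and
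$$\|v\|^2=u^2|V|^2+\sum_{i,r}|Y_{i,r}|^2/\kappa_i,\tag{11}$$
both claims hold at $t=3$.

Fix a side $\nu$, omit it from the subscripts, and let $\varpi=|J|/m$. While the claims hold, only the neurons in $J$ are active on $\nu\mu_{i,r}$. This gives the formula for $F_t$.

These neurons have identical activations on every training point, so $s_j(v_j^{t+1}-v_j^t)$ is exactly the same for all of them. Thus
$$u^2|V_j^t-V_j^3|=|B^t-B^3|/\varpi,\qquad|Y_{j,i,r}^t-Y_{j,i,r}^3|=|Z_{i,r}^t-Z_{i,r}^3|/\varpi.\tag{12}$$
We include $|B^t|\le u^2k/100+41$ and $|Z_{i,r}^t|\le8$ in the induction. They imply $|F_t|=O(K^{1/3})$ at the centers.

**The coordinates $Z$.** By (1) and (3), a difference $Z_{i,r}-Z_{i,r'}$ changes by
$$-\varpi\kappa_i\big(T_t(\nu\mu_{i,r})-T_t(\nu\mu_{i,r'})\big)+O(K\varepsilon).$$
By the mean value theorem, the first term multiplies the difference by a number in $[0,1-\alpha/(40K)]$. The accumulated error is therefore $O(K^2\varepsilon/\alpha)\le1/K$, and
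$$|Z_{i,r}^{t+1}-Z_{i,r'}^{t+1}|\le|Z_{i,r}^3-Z_{i,r'}^3|+1/K.$$
In each group $Z$ has mean zero. Its entries are thus bounded by the largest difference, and its mean square is half the mean squared difference. As $|Z_{i,r}^3|\le0.51\cdot7$, both bounds on $Z$ follow.

**The coordinate $B$.** Since $|\tanh x-x|\le|x|^3$,
$$T_t(\nu\mu_{i,r})=\frac\alpha{8K}\big(p_iB^t+Z_{i,r}^t+O(1/K)\big).$$
The terms $Z$ cancel when we sum over $r$. So (1) and (3) give
$$B^{t+1}=B^t-h\big(B^t-B_*+O(1/K)\big),$$
where
$$h=\frac{\varpi\alpha u^2}{32}\sum_ip_i^2\in(0,1),\qquad B_*=-\frac{8K\tau}{\alpha\sum_ip_i^2}=-\frac{80L^2}{\sum_ip_i^2}\in[-40,-11].$$
Hence $B^{t+1}$ stays within $O(1/K)\le K^{-2/3}$ of the interval between $B^3$ and $B_*$. This gives the required bounds on $B$.

**Closing the induction.** By (12),
$$|Y_{j,i,r}^{t+1}|\le32,\qquad u^2\nu V_j^{t+1}\ge0.87u^2k-84>40,\qquad|V_j^{t+1}|\le(L+6)k.$$
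All groups remain saturated, and (11) gives $\|v_j^{t+1}\|\le K$. ∎

### A.5 Proof of Lemma 4.6

We work on the event of Lemma A.1, which gives the requirements of Condition 4.4 for individual neurons. The sides are odd functions of independent symmetric counts, so they are independent fair signs. It is therefore likely that $|J_\nu|/m=1/2+O(m^{-1/2})$ and $\sum_{j\in J_\nu}s_j=O(\sqrt m)$ for both sides.

**The size of $B_\nu^3$.** Let $N_*$ be $7$, $L+4$ and $3$ in rows (a), (b) and (c), respectively. In each row it is an absolute constant. It suffices to show that
$$\frac1m\sum_j\big||V_j^3|/k-N_*\big|\le\frac1{200}$$
is likely. In row (a) every term is $o(1)$. In row (b) the terms are bounded, and are $o(1)$ unless $|\gamma|>\gamma_0/2$, which has probability $o(1)$.

In row (c), a term is $o(1)$ unless $|\gamma|<1/(5g)$. It is at most $3$ unless $|\gamma|\le2\gamma_0$ or $\big||S|-1\big|\le4/L$. By (5), these last two events have probability $O(1/(gL))$. Every term is at most $L+2$. So each term is dominated by a function of the initial weights with mean $O(1/C_0)$, and Markov's inequality applies. This proves Condition 4.4.

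**The sign in rows (b) and (c).** Define two even functions $U_+$ and $U_-$ of the initial weights. For an early neuron, both equal $|N|$. For a late neuron with $|\gamma|\le\gamma_0$, both equal $L+4$. For a late neuron with $|\gamma|>\gamma_0$, set $U_+=1$ and $U_-=4$. Let $q$ be the probability of this last case.

The table in Lemma A.1 gives
$$\frac{B_\nu^3}{u^2k}\le\frac1m\sum_js_jU_{s_j}(w_j^0)\,\mathbf 1\{j\in J_\nu\}+O(K^{-1/5}).$$
By symmetry, the average has mean $-3q/4$. Its standard deviation is at most $(L+4)/\sqrt m$.

We have $q\ge\mathbb P(\gamma_0<|\gamma|\le1/(7g))$. In row (c), this is $\Omega(1/C_0)$, while $L/\sqrt m=O(C_0/\sqrt C)$. In row (b), the interval contains $[1/(7g)-1,1/(7g)]$, so $q=\Omega(e^{-\Lambda/98})\ge K^{-1/90}$, while $L/\sqrt m=O(K^{-1/20})$. In both rows, Chebyshev's inequality makes it likely that
$$B_\nu^3\le-u^2kq/2\le-11\quad\text{for both sides.}$$

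**The sign in row (a).** By Lemma A.1,
$$B_+^3+B_-^3=u^2\Big(-\frac3m\sum_js_j|G_j|+O(1)\Big).$$
The sum of $p_i^2$ over $\lambda_i=s$ is $37$ for $s=+1$ and $25+o(1)$ for $s=-1$. The quantity $G_j$ equals this sum times $\sqrt{2/\pi}\,ku\gamma_j$, plus a remainder. By Lemma 4.3, the remainder has expected magnitude at most an absolute constant times $\sqrt k$.

It is likely that the average of $|\gamma_j|$ over each class of neurons is within $0.01$ of $\sqrt{2/\pi}$. Since $ku\ge\sqrt{C_0k}$, Markov's inequality then makes it likely that $\frac1m\sum_js_j|G_j|\ge3ku$. This gives
$$B_+^3+B_-^3\le-3/\sqrt k.$$

Next,
$$B_+^3-B_-^3=\frac{u^2}m\sum_js_j(3G_j-7k\operatorname{sgn}G_j)+O(u^2).$$
The summands are independent and symmetric, with magnitudes in $[6k,8k]$. By the Berry–Esseen theorem, their sum has magnitude at least $2k\sqrt{m/C_0}$, except with probability $O(C_0^{-1/2}+m^{-1/2})$. So it is likely that $|B_+^3-B_-^3|\ge2\sqrt{C_0/m}-O(1/K)$. Combining the sum and the difference gives $\min_\nu B_\nu^3\le-\beta$.

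To bound $Z$, condition on all counts. This fixes the sides. By permutation invariance, the variables $\xi_{j,i,r}-A_{j,i}/k$ are centered, and they are independent over $j$. Thus the leading term of $Z_{\nu,i,r}^3$ given by Lemma A.1 has second moment at most $10/m$. For large $C_0$, Markov's inequality makes it likely that
$$\operatorname{rms}(Z_\nu^3)\le\sqrt{C_0/m}/200+O(1/K)\le\beta/100\quad\text{for both sides.}$$

We have used fewer than twenty likely events, so the total probability is at least $0.95$. ∎

### A.6 Proof of Lemma 4.7

Define the sum of independent variables
$$H_\nu=\frac{u^2L}m\sum_js_j\,\phi\big(\nu(s_jD_j+Q_j)\big).$$
By Lemma A.1, $|F_2(\nu\mu_{i,r})-(p_i/L)H_\nu|\le6$. It suffices to show that $|H_\nu|>7$ is likely for each side.

Let $q'$ be the probability that a neuron is early. The variable $sD+Q$ is symmetric and is $O(Lk)$. For an early neuron, its magnitude is at least $2k$. Hence $\phi(\nu(sD+Q))$ has variance $\Omega(q'k^2)$. By the Berry–Esseen theorem, the distribution function of $H_\nu$ is within $O(L/\sqrt{q'm})$ of a Gaussian one with the same mean and variance.

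**Row (b).** Here $q'\ge\mathbb P(|\gamma|\ge\sqrt\Lambda/5)\ge K^{-1/40}$. Since $m\ge K^{1/10}$, the approximation error is $o(1)$. Since $m\le K^{1/2}$, the standard deviation of $H_\nu$ is
$$\Omega\big(u^2k\sqrt{q'/m}\big)=\Omega\big(K^{1/3-1/80-1/4}\Lambda^{-1/3}\big)\to\infty.$$
Therefore $\mathbb P(|H_\nu|\le7)=o(1)$.

**Row (c).** Here $q'\ge1/2$, so the approximation error is $O(C_0/\sqrt C)$. By symmetry,
$$\mathbb EH_\nu=\frac{u^2L}4\,\mathbb E\big(|Q+D|-|Q-D|\big).$$
If $|S|>1.1$, then $N=3$. In that case $Q$ has the sign of $D$ and a larger magnitude, so the difference equals $2|D|$. Otherwise the difference is at least $-2|D|$. By (5),
$$\mathbb EH_\nu\ge\tfrac12\mathbb E|S|-1.1\ge2g.$$
A Gaussian with mean at least $2g\ge14$ has density at most $1/g$ on $[-7,7]$, whatever its variance. Hence
$$\mathbb P(|H_\nu|\le7)=O\big(1/C_0+C_0/\sqrt C\big)\le0.001.\qquad∎$$

### A.7 Proof of Theorem 3.2

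With probability at least $0.9$, the conclusion of Lemma 4.6 holds, together with that of Lemma 4.7 in rows (b) and (c). On this event, Lemma 4.5 applies at every $t\ge3$.

In rows (b) and (c), it gives $F_t\le-2$ at all $2K$ centers, so half of them are misclassified. At $t=2$, Lemma 4.7 shows that one long group is misclassified on each side. These groups contain a quarter of the centers.

In row (a), one side has $B_\nu^t\le-0.9\beta$ and $\operatorname{rms}(Z_\nu^t)\le\beta/90$ for all $t\ge3$. At most $K/1000$ of its centers have $|Z_{\nu,i,r}^t|>\beta/2$, and all the others have $F_t\le-0.4\beta$. Half of the centers on that side are positive, so at least a $0.249$ fraction of all centers is misclassified.

In every case these errors have margin at least $0.4/\sqrt k$. The function $F_t$ is $16K$-Lipschitz, by Lemma 4.2 for $t\le3$ and by Appendix A.4 afterwards. The same predictions are therefore made within distance $R$ of those centers. Passing from centers to test examples lowers the error by at most $\eta+1/n$, which proves the theorem. ∎
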